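# ONE MOMENT IS ENOUGH: A SHORT PROOF OF THE TWO-TOKEN SAMPLE BOUND FOR MODEL EQUALITY TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *One Character at a Time* states that an exact paired permutation test separates two different discrete attention models with $O(\kappa(B)^{-1}\Delta^{-2}\log(1/\eta))$ responses to one two-token query. Its power analysis conditions on the number of disagreeing pairs, combines three tail bounds, and ends with a hyperbolic-function inequality. We replace these steps with one exponential moment of a three-valued random variable. This moment bounds the mean of the p-value, and Markov's inequality then gives the power. The proof is self-contained and covers the whole theorem, with the same test and the same dependence on every parameter. It also lowers the explicit sample bound by a factor of more than four, up to rounding.

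## 1 Introduction

Model equality testing asks whether a hosted language model has the same response distribution as a trusted reference (Gao et al., 2025). An auditor pays for every token, so it matters how short the queries and responses can be. Anonymous (2027, Theorem 4.4) settle this for the discrete attention model of Ildiz et al. (2024). If two such models differ on any query, they differ on a query of length two, and a paired permutation test detects the difference from an explicit number of one-token responses.

Most of their proof concerns power. The obstacle is that the rejection threshold is random, because it depends on how many pairs of responses disagree. Their argument controls this count, the observed statistic given the count, and the permuted statistic given the data. A further lemma converts the result into the parameters of the attention model. This leads to our question:

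*Can the same power bound be proved without locating the rejection threshold?*

It can. The mean of the p-value is the probability that a single randomly swapped data set looks at least as extreme as the observed one. Up to a factor of two, this is at most the probability that a sum of independent three-valued variables is nonnegative. One exponential moment bounds that probability directly in the parameters of the model.

Our **contributions** are: (i) **A one-moment power analysis.** One short lemma replaces Lemmas A.2, A.4 and A.5 of Anonymous (2027), and Markov's inequality is its only probabilistic inequality; and (ii) **The full theorem with a smaller constant.** We prove every assertion of the theorem, with $8\log(2/\eta^2)$ in place of $64\log(2/\eta)$ in the explicit sample size.

## 2 Related Work

**Equality testing with short responses.** Gao et al. (2025) cast API auditing as two-sample testing, and Chauvin et al. (2026) and Bruckner (2026) audit models through single output tokens. The theorem proved here is due to Anonymous (2027). A preprint of the same title (Zhang et al., 2026) states it for bounded $B$ and adds a power bound for the Monte Carlo test at a fixed prompt. Ildiz et al. (2024) study which prompts identify the underlying attention model. We prove the stronger form of the theorem, in which $B$ is unrestricted. Our reduction to two-token queries (Lemma A.1) is the argument of Anonymous (2027) in condensed form.

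**Validity of permutation tests.** For binary responses, the paired permutation test is the exact version of the test of McNemar (1947). Its level follows from the classical counting argument for invariant null distributions (Hoeffding, 1952; Hemerik and Goeman, 2018). Lemma A.2 repeats that argument for completeness.

**Power of permutation tests.** One approach bounds the random critical value by a deterministic one (Kim et al., 2022). Another applies Markov's inequality to the p-value, which leaves a comparison with a single permuted statistic (Berrett et al., 2021). Rindt et al. (2020) and Dobriban (2022) use related reductions to prove consistency. The mean p-value as a measure of sensitivity goes back to Dempster and Schatzoff (1965), and the link between sign changes and random subsamples appears in Hartigan (1969). The exponential-moment method is that of Chernoff (1952), and our exponent is the square-root choice associated with Bhattacharyya (1943). None of these devices is new. Our contribution is to combine them so that the power analysis for this theorem becomes a single calculation.

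## 3 Problem Formulation

**Notations.** Fix $K\ge2$ and write $[K]:=\{1,\dots,K\}$. Logarithms have base $e$. The coordinatewise product of two vectors is $s\circ z$, and their inner product is $\langle s,z\rangle$. For real $t$, put
$$\sigma(t):=\frac{e^t}{1+e^t},\qquad \kappa(t):=\sigma(t)(1-\sigma(t))=\frac1{2+e^t+e^{-t}}.$$
The last expression shows that $\kappa(t)\ge\kappa(B)$ whenever $|t|\le B$. The following three definitions restate the setting of Anonymous (2027).

**Definition 3.1** (Attention model). A model is a matrix $\mathbf A\in\mathbb R^{K\times K}$, and a query $q$ is a finite nonempty sequence over $[K]$. If $q$ ends in $k$ and contains $c_i(q)$ copies of each token $i$, the model answers $i$ with probability
$$p_{\mathbf A}(i\mid q):=\frac{c_i(q)e^{A_{ik}}}{\sum_{j=1}^K c_j(q)e^{A_{jk}}}.$$
Separate calls are independent.

**Definition 3.2** (Gap and range of the scores). For endpoints $\mathbf A_0,\mathbf A_1$, set $b_m(i,k):=(A_m)_{ik}-(A_m)_{kk}$ and
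$$\Delta:=\max_{i\ne k}|b_1(i,k)-b_0(i,k)|,\qquad B:=\max_{m,i,k}|b_m(i,k)|.$$

**Definition 3.3** (Exact paired test). Consider a query with two possible answers, coded as $0$ and $1$, and let $p_m$ be the probability that endpoint $m$ answers $1$. Collect mutually independent answers $X_{m,j}$ for $m\in\{0,1\}$ and $j\in[n]$, and put $Z_j:=X_{0,j}-X_{1,j}$. Let $\xi$ be uniform on $\{-1,1\}^n$ and independent of $Z=(Z_1,\dots,Z_n)$. Define
$$S:=\sum_{j=1}^nZ_j,\qquad S':=\sum_{j=1}^n\xi_jZ_j,\qquad \pi=\pi(Z):=\Pr\big[\,|S'|\ge|S|\;\big|\;Z\,\big].$$
The level-$\eta$ test rejects when $\pi\le\eta$.

## 4 Proposed Method

We first describe the idea of the proof and then state the theorem.

### 4.1 The Mean p-Value

**One random swap.** The test misses a difference with probability at most $\mathbb E[\pi]/\eta$. By symmetry, $\mathbb E[\pi]\le2\Pr[S'-S\ge0]$. Although $S$ and $S'$ are dependent, their difference $\sum_j(\xi_j-1)Z_j$ has independent terms. Pairs with equal responses contribute zero, so they need not be counted or conditioned on.

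**One exponential moment.** At a two-token query that attains $\Delta$, the probabilities of $Z_j=1$ and $Z_j=-1$ differ by a factor of exactly $e^{\Delta}$. Their geometric mean is at least $\kappa(B)$. The exponential moment of $(\xi_j-1)Z_j$ depends only on this ratio and this geometric mean, so both parameters of the theorem appear without a conversion step.

### 4.2 Theoretical Analysis

**Theorem 4.1** (Theorem 4.4 of Anonymous (2027), with a smaller constant). *In the setting of Definitions 3.1–3.3, the following hold.*

1. ***Equality.*** *The endpoints have the same response distribution at every query exactly when $\Delta=0$.*
2. ***Type-I error.*** *If $p_0=p_1$, then $\Pr[\pi\le\eta]\le\eta$ for all $n\geq1$ and $\eta\in(0,1)$.*
3. ***Power.*** *Let $\Delta>0$ and $0<\eta\le1/3$. Let $q_\star=(i_\star,k_\star)$ attain the maximum defining $\Delta$, and code the answers $i_\star,k_\star$ as $1,0$. Then the test at $q_\star$ rejects with probability at least $1-\eta$ whenever*
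$$n\ \ge\ n_\star:=\left\lceil\frac{8}{\kappa(B)\Delta^2}\log\frac2{\eta^2}\right\rceil.$$
*Moreover, $n_\star\le\dfrac{48}{\kappa(B)\Delta^2}\log\dfrac1\eta$.*

*The test at $q_\star$ makes $2n$ calls, with $4n$ tokens of input and $2n$ of output. Its decision depends only on the responses and on $\eta$.*

As in the original statement, $q_\star$ is given to the test and the cost of finding it is not counted. Appendix A contains the complete proof.

## 5 Comparison of the Proofs

**Steps removed.** Table 1 compares the two power analyses. The equality and type-I error assertions are elementary in both papers.

Table 1: Ingredients of the power analysis.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Law of the data given the number of disagreements | Their Lemma A.2 | Not needed |
| Tail estimates | One Chernoff bound and two conditional Hoeffding bounds | One three-term expectation, computed directly |
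| Passage to power | Union bound for a good event | Markov's inequality |
| Passage to $\kappa(B)\Delta^2$ | Their Lemma A.5 | $\cosh t\ge1+t^2/2$ |
| Sufficient value of $n\kappa(B)\Delta^2$ | $64\log(2/\eta)$ | $8\log(2/\eta^2)$ |

**Dependence on $B$.** A sample bound of order $|p_0-p_1|^{-2}$ would not prove the theorem. Such bounds come from applying Hoeffding's inequality directly to $S$ and $S'$, or, for the Monte Carlo test, from Proposition 4.5 of Zhang et al. (2026). Suppose $\Delta=1$ and the two log-odds at $q_\star$ are $B$ and $B-1\ge0$. Since $\sigma'=\kappa$, we have $|p_0-p_1|\le\kappa(B-1)\le e\,\kappa(B)$. Those bounds then ask for at least order $\kappa(B)^{-2}$ samples, whereas Theorem 4.1 needs order $\kappa(B)^{-1}$.

## 6 Conclusion

The two-token sample bound follows from an estimate of the mean p-value. Averaging over the data and the swaps together reduces the problem to one sum of independent variables. Its exponential moment gives the stated dependence on $\Delta$, $B$ and $\eta$.

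## AI USE STATEMENT

An AI system produced the proof and the text. They have not been checked by a human reader or a proof assistant.

# Appendix

## A PROOF OF THE TWO-TOKEN SAMPLE BOUND

Each part of Theorem 4.1 rests on one lemma.

**Lemma A.1** (Two tokens suffice). *At the query $(i,k)$ with $i\ne k$, endpoint $m$ answers $i$ with probability $\sigma(b_m(i,k))$ and answers $k$ otherwise. The endpoints agree at every query exactly when $\Delta=0$.*

*Proof.* For a query $q$ ending in $k$, cancelling $e^{(A_m)_{kk}}$ in Definition 3.1 gives
$$p_{\mathbf A_m}(i\mid q)=\frac{c_i(q)e^{b_m(i,k)}}{\sum_jc_j(q)e^{b_m(j,k)}}.$$
Since $b_m(k,k)=0$, taking $q=(i,k)$ proves the first claim. If $\Delta=0$, then $b_0=b_1$, so the right side does not depend on $m$. If $\Delta>0$, the endpoints differ at some query $(i,k)$ because $\sigma$ is injective. □

**Lemma A.2** (Level of the test). *If $p_0=p_1$, then $\Pr[\pi\le\eta]\le\eta$ for every $\eta\in(0,1)$.*

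*Proof.* Fix $z\in\{-1,0,1\}^n$, and let $R$ be the set of sign vectors $s$ with $\pi(s\circ z)\le\eta$. If $R$ is nonempty, choose $s\in R$ minimizing $|\langle s,z\rangle|$. Then
$$\Pr[\xi\in R]\le\Pr\big[|\langle\xi,z\rangle|\ge|\langle s,z\rangle|\big]=\pi(s\circ z)\le\eta,$$
where the equality holds because $\xi\circ s$ is uniform. Hence $\Pr[\pi(\xi\circ z)\le\eta]\le\eta$ for every $z$, and so $\Pr[\pi(\xi\circ Z)\le\eta]\le\eta$. When $p_0=p_1$, the $Z_j$ are independent and symmetric, so $\xi\circ Z$ has the same law as $Z$. □

**Lemma A.3** (Mean p-value). *If $\Delta>0$, the test at $q_\star$ satisfies, for every $n\ge1$,*
$$\mathbb E[\pi]\le2\left(1-\frac{\kappa(B)\Delta^2}8\right)^n.$$

*Proof.* Write $x_m:=b_m(i_\star,k_\star)$, so that $p_m=\sigma(x_m)$ by Lemma A.1. Exchanging the endpoints leaves $\pi$ unchanged, so assume $x_0-x_1=\Delta$. Put
$$u:=\Pr[Z_1=1]=p_0(1-p_1),\qquad v:=\Pr[Z_1=-1]=p_1(1-p_0),\qquad w:=\sqrt{uv}.$$
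Since $p_m/(1-p_m)=e^{x_m}$, we have $u/v=e^\Delta$. Since $p_m(1-p_m)=\kappa(x_m)$ and $|x_m|\le B$, we have $uv\ge\kappa(B)^2$. Thus
$$u=we^{\Delta/2},\qquad v=we^{-\Delta/2},\qquad w\ge\kappa(B).$$

The variables $D_j:=(\xi_j-1)Z_j$ are independent and sum to $S'-S$. Each equals $-2$ with probability $u/2$, equals $2$ with probability $v/2$, and is zero otherwise. Using $\cosh t\ge1+t^2/2$, we get
$$\begin{aligned}
\mathbb E\,e^{\Delta D_j/4}&=1-\frac{u+v}2+\frac u2e^{-\Delta/2}+\frac v2e^{\Delta/2}\\
&=1-w\big(\cosh(\Delta/2)-1\big)\ \le\ 1-\frac{\kappa(B)\Delta^2}8.
\end{aligned}$$

Given $Z$, the law of $S'$ is symmetric about zero, so
$$\pi\le2\Pr\big[S'\ge|S|\;\big|\;Z\big]\le2\Pr[S'\ge S\mid Z].$$
Taking expectations, and then using Markov's inequality and independence,
$$\mathbb E[\pi]\le2\Pr[S'-S\ge0]\le2\,\mathbb E\,e^{\Delta(S'-S)/4}=2\prod_{j=1}^n\mathbb E\,e^{\Delta D_j/4}\le2\left(1-\frac{\kappa(B)\Delta^2}8\right)^n.\qquad\square$$

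*Proof of Theorem 4.1.* Parts 1 and 2 are Lemmas A.1 and A.2. For part 3, let $\gamma:=\kappa(B)\Delta^2/8$, so that $n_\star=\lceil\gamma^{-1}\log(2/\eta^2)\rceil$. Lemma A.3 with $n=1$ shows that $\gamma\le1$. For $n\ge n_\star$, Markov's inequality and Lemma A.3 give
$$\Pr[\pi>\eta]\le\frac{\mathbb E[\pi]}\eta\le\frac{2e^{-n\gamma}}\eta\le\eta.$$
Since $\gamma\le1$ and $\eta\le1/3$, the number inside the ceiling exceeds one, so rounding at most doubles it. Also $\log(2/\eta^2)\le3\log(1/\eta)$. Hence $n_\star\le6\gamma^{-1}\log(1/\eta)$, which is the stated bound.

Finally, each endpoint is called $n$ times, and each call reads two tokens and returns one. By Definition 3.3, the decision is a function of $Z$ and $\eta$ alone. □
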